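# Geometric means and uniformly optimal estimation from copies of a quantum state

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which families of quantum states admit, for every copy number and every estimable target, one unbiased measurement with least variance at all states of the family. Measurements are collective and have bounded outcomes, which is no restriction in finite dimension. For an arbitrary family on a separable Hilbert space, the property holds if and only if every polynomial identity satisfied by the states is also satisfied by their ordered geometric means $\rho_1^{s_1}\cdots\rho_k^{s_k}$. For connected analytic families of constant rank in finite dimension, this says that the Zariski closure of the cone over the family is a semigroup, up to a fixed commuting factor. The faithful solutions are then the Zariski-dense parts of Gibbs families of Lie algebras, and the pure solutions come from complex projective varieties. For faithful bosonic Gaussian states with unknown mean and covariance, we give the optimal estimator of every estimable polynomial and its exact finite-copy variance, allowing unbounded competitors. The proofs combine a Jordan algebra of optimal observables with a doubling of the copy number and an average over scales.

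**Keywords.** Quantum estimation; Lehmann–Scheffé theorem; completeness; algebraic semigroups; Gaussian states.
**MSC 2020.** 62B05, 62F10, 81P50, 46L53.

## 1 Introduction

The best measurement of a quantum state usually depends on the state. Occasionally one measurement of $N$ copies is best throughout a noncommuting family. Schubr [17] proved this for polynomial energies of thermal Gaussian light, at every $N$. We ask which families of states behave in this way.

In classical statistics the standard examples are full exponential families, which are closed under normalized geometric mixtures $p^sq^{1-s}$. The obvious quantum analogue is a family of Gibbs states, but this analogue is wrong. The Gibbs states of nearest-neighbour spin chains lack uniformly optimal estimators for some targets. Complex matrix product states, which are pure, have them for all targets.

Our main theorem gives a necessary and sufficient condition. Every polynomial identity of the states must extend to the products
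$$\rho_1^{s_1}\rho_2^{s_2}\cdots\rho_k^{s_k},\qquad s_j>0,\quad s_1+\dots+s_k=1. \tag{1}$$
These products are generally not self-adjoint. The theorem concerns estimators with bounded outcomes. It needs no smoothness, faithfulness or symmetry, and it holds on any separable Hilbert space.

A second theorem solves the condition for connected analytic families of constant rank in finite dimension. It also identifies these families as the ones whose copies can be stored without loss at the smallest conceivable polynomial rate. A third theorem computes the optimal risk for faithful Gaussian states with unknown squeezing and displacement.

**Earlier results and the new step.** Lehmann and Scheffé [11] derived optimal estimators from complete sufficient statistics, and Bahadur [1] proved a converse for dominated classical models. Mattner [14] showed that order statistics are generically complete even in smooth parametric models. One should therefore expect a criterion on the identities of a model, and not on the model itself.

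Quantum sufficiency is described in [9, 10], and quantum completeness yields minimum variance in [12]. Completeness at all copy numbers has been verified for the full state space [3] and for thermal light [17]. Tsuda [18] treats Gaussian displacements with known covariance, and Monras [15] gives the first-order bound for general Gaussian models. Nagaoka and Fujiwara [16] study a different question, the exact attainment of the Cramér–Rao bound. We know of no earlier characterization of the quantum families with optimal estimators at all copy numbers.

Several tools have precedents. The use of Kadison's inequality in Lemma 4.1 follows Effros and Størmer [4]. Van Luijk and Wilming [13] and Yamagata [19] develop sufficient Jordan algebras in finite dimension. The former show that binary tests generate these algebras. The latter constructs a commuting factor, for which Lemma 4.2 supplies an infinite-dimensional substitute. The principle that tensor products force a Jordan algebra to come from an associative algebra is due to Hanche-Olsen [8]. The scaling in Section 5 is borrowed from Haagerup's $L^p$ spaces [7]. Lossless storage of unitarily invariant families is studied in [20].

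**Measurements and route of proof.** All collective measurements on the $N$ copies are allowed, and each target may have its own measurement. Unbounded estimators in infinite dimension are treated only for Gaussian states.

Section 3 reduces optimality to a linear condition. Sections 4 and 5 prove necessity and sufficiency. Section 6 gives the finite-dimensional classification, and Section 7 the Gaussian risk. Section 8 applies the results to specific models.

## 2 Experiment and main results

A *model* $\mathcal M$ is a nonempty set of density operators on a separable complex Hilbert space $H$. We observe $\rho^{\otimes N}$ with $\rho\in\mathcal M$ unknown. Let $H_N$ be the closed span of the supports of these $N$-copy states. For bounded $X$ on $H^{\otimes N}$ and trace-class $x$ on $H$, put
$$F_X(x)=\operatorname{Tr}Xx^{\otimes N}.$$

An estimator is a POVM on $\mathbb R$. It is *bounded* if its outcomes lie in a bounded interval. The means of bounded estimators are exactly the functions $F_X|_{\mathcal M}$ with $X=X^*$, which we call *targets*. The model has property $\mathrm{LS}_N$ if every target has a bounded unbiased estimator whose variance, at every $\rho\in\mathcal M$, is least among bounded unbiased estimators.

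An *identity* of degree $N$ is a polynomial $F_Z$, with $Z$ bounded, that vanishes on $\mathcal M$. The *hull* $\widehat{\mathcal M}$ is the set of trace-class operators at which all identities of all degrees vanish. An *ordered geometric mean* is a product (1) with all $\rho_j\in\mathcal M$. Powers of positive operators are defined with $0^z=0$ for every complex $z$.

**Theorem 2.1 (Characterization).** *For every model the following are equivalent.*

*(a) $\mathrm{LS}_N$ holds for all $N$.*

*(b) $\mathrm{LS}_N$ holds for all sufficiently large $N$.*

*(c) The hull contains every ordered geometric mean.*

*(d) For every $N$ there is a normal conditional expectation $E_N$ from $B(H_N)$ onto a unital von Neumann subalgebra, such that $E_NX=0$ exactly when $F_X$ vanishes on $\mathcal M$.*

*In that case the spectral measurement of $E_NX$ is uniformly optimal for $F_X$.*

In finite dimension the hull is the complex Zariski closure of the cone $\mathbb C\mathcal M$. Let $D_N$ be the least dimension of a $C^*$-algebra through which some channel fixing every $\rho^{\otimes N}$ factors. It measures the memory needed to store $N$ copies without loss.

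**Theorem 2.2 (Finite-dimensional classification).** *Let $\dim H<\infty$. Let $\mathcal M=\{\rho_\theta\}$ be real analytic and of constant rank on a connected open parameter set, with supports spanning $H$. Write $\dim\widehat{\mathcal M}=\kappa+1$. Then $D_N\ge cN^\kappa$ for some $c>0$, and the following are equivalent.*

*(a) $\mathrm{LS}_N$ holds for all $N$.*

*(b) There is $\sigma\succ0$ commuting with $\mathcal M$ such that $\sigma^{-1}\widehat{\mathcal M}$ is closed under multiplication.*

*(c) $D_N=O(N^\kappa)$.*

*For faithful states these conditions hold exactly when $\mathcal M$ is contained in, and has the same hull as, a family*
$$\Big\{\frac{\sigma e^h}{\operatorname{Tr}\sigma e^h}:h\in\mathfrak h\Big\}. \tag{2}$$
*Here $\mathfrak h$ is a real space of Hermitian matrices closed under $i[\cdot,\cdot]$, and $\sigma\succ0$ commutes with $\mathfrak h$.*

*For pure states they hold exactly when $\mathcal M$ is contained in, and has the same hull as, the family of all pure states on an irreducible complex projective variety.*

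A Lie group is also forced in infinite dimension, provided the hull is finite dimensional.

**Corollary 2.3 (Gibbs form).** *Suppose all states of $\mathcal M$ are faithful, $\mathrm{LS}_N$ holds for all $N$, and the trace-norm compact subsets of $\widehat{\mathcal M}$ have bounded covering dimension. Then there is a continuous unitary representation $\pi$ of a connected finite-dimensional Lie group such that each $\rho\in\mathcal M$ satisfies $\rho^{it}=\pi(\exp tx_\rho)$ for some $x_\rho$ in its Lie algebra.*

For the last result take $d$ bosonic modes, with quadratures satisfying $[R_a,R_b]=i\Omega_{ab}$. Define the Gaussian state $\rho_{m,V}$ and the matrix $\Gamma$ by
$$\operatorname{Tr}\rho_{m,V}e^{i\xi\cdot R}=e^{i\xi\cdot m-\xi^{\mathsf T}V\xi/2},\qquad \Gamma=V+\tfrac i2\Omega .$$
The state is faithful when $\Gamma\succ0$.

Under congruence, polynomials of degree $k$ in a symmetric matrix $\Delta$ split into inequivalent irreducible spaces. These are indexed by the partitions $\lambda$ of $k=|\lambda|$ with at most $2d$ rows. The space for $\lambda$ is generated by $\prod_a M_a(\Delta)^{\lambda_a-\lambda_{a+1}}$, where $M_a$ is the $a$th leading principal minor [5].

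For a real polynomial $F(m,V)$, expand
$$\exp\Big(-\frac{\partial_\delta^{\mathsf T}\Delta\,\partial_\delta}{2N}\Big)F(m+\delta,V+\Delta)=\sum_{j,\lambda}\big\langle f_{j,\lambda},\delta^{\otimes j}\otimes\Delta^{\otimes|\lambda|}\big\rangle . \tag{3}$$
The term $(j,\lambda)$ lies in the space $\lambda$ as a function of $\Delta$, and its real coefficient tensor has the symmetries of $\delta^{\otimes j}\otimes\Delta^{\otimes|\lambda|}$. Put
$$c_\lambda(n)=\prod_a\prod_{b=1}^{\lambda_a}(n-a+2b-1).$$

**Theorem 2.4 (Exact Gaussian risk).** *Let $\Theta$ be a nonempty open set of pairs $(m,V)$ with $\Gamma\succ0$, and put $n=N-1$. A real polynomial $F$ has an estimator unbiased on $\Theta$, with finite variance at a given point of $\Theta$, if and only if $f_{j,\lambda}=0$ there whenever $\lambda$ has more than $n$ rows.*

*In that case exactly one polynomial in the sample mean and scatter matrix of $N$ classical normal vectors has expectation $F$. Its Weyl quantization $T_F$ is unbiased, and*
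$$\operatorname{Var}_{m,V}(T_F)=\sum_{(j,\lambda)\ne(0,\varnothing)}\frac{j!\,2^{|\lambda|}|\lambda|!}{N^j\,c_\lambda(n)}\big\langle f_{j,\lambda},\Gamma^{\otimes(j+2|\lambda|)}f_{j,\lambda}\big\rangle, \tag{4}$$
*summed over partitions with at most $n$ rows. No estimator that is integrable and unbiased on $\Theta$, bounded or not, has smaller variance at any point of $\Theta$. The family satisfies the conditions of Theorem 2.1.*

*If $m=0$ is known, the same statements hold with $n=N$, with $j=0$ only, and with the scatter matrix about zero.*

## 3 Optimal observables

Fix $N$ and work on $H_N$. Write $x\circ y=(xy+yx)/2$. Let $\mathcal V$ be the closed real span of the states $\rho^{\otimes N}$ in trace norm, and let $\mathcal V_{\mathbb C}=\mathcal V+i\mathcal V$. Among bounded self-adjoint operators define
$$\mathcal N=\{z:\operatorname{Tr}z\tau=0\text{ for all }\tau\in\mathcal V\},\qquad \mathcal U=\{u:u\circ\mathcal V\subset\mathcal V\}.$$

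Since $\operatorname{Tr}z(u\circ\tau)=\operatorname{Tr}\tau(u\circ z)$, the Hahn–Banach theorem gives
$$u\in\mathcal U\iff u\circ\mathcal N\subset\mathcal N. \tag{5}$$
Thus $\mathcal U$ is weak* closed and contains $I$.

A mixture of a countable dense set of the $N$-copy states is a faithful state $\omega\in\mathcal V$. An element $u\in\mathcal U\cap\mathcal N$ has $\operatorname{Tr}\omega u^2=0$, so $\mathcal U\cap\mathcal N=0$.

The next lemma is the covariance criterion of [11] in operator form.

**Lemma 3.1 (Covariance criterion).** *$\mathrm{LS}_N$ holds if and only if every bounded self-adjoint $X$ lies in $\mathcal U+\mathcal N$. The $\mathcal U$-component of $X$ is then its unique uniformly optimal observable.*

*Proof.* Compress a bounded estimator $Y$ to $H_N$ and put $u=\int y\,Y(dy)$. Since $\int y^2Y(dy)\succeq u^2$, the spectral measurement of $u$ is at least as good at every state. It therefore suffices to compare observables in $X+\mathcal N$. For $z\in\mathcal N$,
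$$\operatorname{Tr}\rho^{\otimes N}(u+tz)^2=\operatorname{Tr}\rho^{\otimes N}u^2+2t\operatorname{Tr}\rho^{\otimes N}(u\circ z)+t^2\operatorname{Tr}\rho^{\otimes N}z^2 .$$
Hence $u$ is uniformly optimal exactly when the middle term always vanishes, which is (5). □

In finite dimension the same reduction applies to every estimator with finite variance on $\mathcal M$. This is why boundedness is no restriction there.

**Lemma 3.2 (Complex exponents).** *For states $\rho_j$, the product $\rho_1^{z_1}\cdots\rho_k^{z_k}$ has trace norm at most one and is trace-norm continuous on*
$$\Big\{\operatorname{Re}z_j\ge0,\quad \operatorname{Re}z_k>0,\quad \textstyle\sum_j\operatorname{Re}z_j=1\Big\}.$$
*On the slice $\sum_jz_j=1$ it is holomorphic wherever all real parts are positive.*

*Proof.* The bound is Hölder's inequality for Schatten norms. Removing a spectral tail of trace $\varepsilon$ from $\rho_k$ changes the product by at most $\varepsilon^{\operatorname{Re}z_k}$. We may therefore assume that $\rho_k$ has finite rank. The other factors are contractions, strongly continuous for $\operatorname{Re}z_j\ge0$ and holomorphic for $\operatorname{Re}z_j>0$. Both claims follow. □

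## 4 Necessity of geometric closure

### 4.1 The Jordan algebra of optimal observables

Assume $\mathrm{LS}_N$, and let $P$ be the projection onto $\mathcal U$ along $\mathcal N$. Then $PI=I$ and
$$\operatorname{Tr}\tau Px=\operatorname{Tr}\tau x\qquad(\tau\in\mathcal V). \tag{6}$$

**Lemma 4.1 (Jordan structure).**

*(i) $P$ is positive, and $\mathcal U$ is closed under $\circ$ and under bounded real Borel functions.*

*(ii) For $u\in\mathcal U$, the maps $x\mapsto u\circ x$ and $x\mapsto uxu$ preserve $\mathcal U,\mathcal N,\mathcal V$ and commute with $P$.*

*(iii) $P$ is injective on $\mathcal V$. If $\tau\in\mathcal V$ and $u\in\mathcal U$ commutes with $P\tau$, then $u$ commutes with $\tau$.*

*(iv) The support projection of each positive $\tau\in\mathcal V$ lies in $\mathcal U$.*

*Proof.* Let $x\succeq0$ and $u=Px$. Exponentiating the map $\tau\mapsto u\circ\tau$ shows that $e^{-tu/2}\omega e^{-tu/2}\in\mathcal V$. By (6), $\operatorname{Tr}\omega ue^{-tu}\ge0$ for every $t$. If $u$ had negative spectrum, faithfulness of $\omega$ would send this trace to $-\infty$ as $t\to\infty$. Thus $P$ is positive.

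Kadison's inequality for positive unital maps gives $P(u^2)\succeq u^2$ for $u\in\mathcal U$. Both sides have the same mean under $\omega$, so they are equal. Polarization and weak* closedness complete (i).

Part (ii) follows from (5) and $uxu=2u\circ(u\circ x)-u^2\circ x$.

For $\tau\in\mathcal V$, equation (6) gives $\operatorname{Tr}\tau P\tau=\operatorname{Tr}\tau^2$, which proves injectivity. Suppose $u$ commutes with $P\tau$, and let $s=2e-I$ for a spectral projection $e$ of $u$. Then $P(s\tau s)=s(P\tau)s=P\tau$, so $s\tau s=\tau$. This proves (iii).

Finally let $q$ project onto $\ker\tau$. We have $0\preceq Pq\preceq I$ and $\operatorname{Tr}\tau Pq=0$, so $Pq\preceq q$. Equality of their means under $\omega$ gives $q=Pq$. □

### 4.2 Imaginary powers

**Lemma 4.2 (Symmetrized products).** *Assume $\mathrm{LS}_N$. For positive $\rho,\tau,\nu\in\mathcal V$ and real $t$,*
$$\rho^{it}\tau\nu^{-it}+\nu^{-it}\tau\rho^{it}\in\mathcal V_{\mathbb C}. \tag{7}$$

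*Proof.* We construct a unitary $\gamma$ that commutes with $\mathcal V$ and satisfies
$$\gamma^*\eta^{it}\in\mathcal U+i\mathcal U\qquad\text{for every positive }\eta\in\mathcal V. \tag{8}$$

Put $a=P\omega\succeq0$. It commutes with $\omega$ by Lemma 4.1(iii). Its kernel projection $e$ satisfies $P(e\omega e)=eae=0$, so $e\omega e=0$ and $e=0$. Define
$$\gamma=\omega^{it}a^{-it},\qquad e_l=1_{[1/l,\infty)}(a),\qquad \sigma_l=(a^{-1}e_l)\circ\omega=a^{-1}e_l\omega .$$
Then $\gamma$ is unitary, $e_l\uparrow I$ and $\gamma e_l=e_l\gamma=\sigma_l^{it}$. Also $\sigma_l\in\mathcal V$ and $P\sigma_l=e_l$. By Lemma 4.1(iii), $\sigma_l$ commutes with $e_l\,\mathcal Ue_l$.

For $\eta\in\mathcal V$ put $\eta_l=e_l\eta e_l$ and $b_l=e_l(P\eta)e_l$. Both $\eta_l$ and $b_l\circ\sigma_l$ belong to $\mathcal V$ and have image $b_l$ under $P$. Injectivity gives
$$\eta_l=\sigma_lb_l=b_l\sigma_l .$$
Hence $\gamma$ commutes with every $\eta_l$, and with their trace-norm limit $\eta$.

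Now let $\eta\succeq0$ have support projection $p\in\mathcal U$. Then $b_l\succeq0$ and $\eta_l^{it}=\gamma b_l^{it}$. In operator norm,
$$\eta_l^{it}\eta=\eta_l^{1+it}+o(1)\longrightarrow\eta^{1+it}.$$
Therefore $\eta_l^{it}p\to\eta^{it}$ strongly. It follows that $\gamma^*\eta^{it}$ is the strong limit of the contractions $p\,b_l^{it}p\in\mathcal U+i\mathcal U$. This proves (8).

Put $b=\gamma^*\rho^{it}$ and $c=(\gamma^*\nu^{it})^*$. The left side of (7) equals
$$b\tau c+c\tau b=2\big[b\circ(c\circ\tau)+c\circ(b\circ\tau)-(b\circ c)\circ\tau\big],$$
which lies in $\mathcal V_{\mathbb C}$. □

### 4.3 Doubling the copy number

Lemma 4.2 controls only the sum of two orderings. A second copy number separates them.

**Proposition 4.3 (Necessity in one degree).** *If $\mathrm{LS}_N$ and $\mathrm{LS}_{2N}$ hold, every identity of degree $N$ vanishes on every ordered geometric mean.*

*Proof.* Let $F$ be such an identity. For $\rho,\tau,\nu\in\mathcal M$ put $x=\rho^{it}\tau\nu^{-it}$ and $x'=\nu^{-it}\tau\rho^{it}$. The square $F^2$ is an identity of degree $2N$. Applying Lemma 4.2 to the $N$-copy and $2N$-copy states gives
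$$F(x)+F(x')=0,\qquad F(x)^2+F(x')^2=0.$$
Thus $F(x)=0$. Since $\tau$ was arbitrary,
$$y\longmapsto F(\rho^{it}y\,\nu^{-it})\quad\text{is again an identity of degree }N. \tag{9}$$

Given (1) with $k\ge2$, consider
$$\varphi(z)=F\big(\rho_1^{s_1z}\cdots\rho_{k-1}^{s_{k-1}z}\rho_k^{1-(1-s_k)z}\big),\qquad 0\le\operatorname{Re}z<(1-s_k)^{-1}.$$
Repeated use of (9) with $\nu=\rho_k$ shows that $\varphi$ vanishes on the imaginary axis. By Lemma 3.2 it is continuous on the strip and holomorphic inside. Schwarz reflection gives $\varphi=0$, and $\varphi(1)=0$ is the claim. □

## 5 Sufficiency of geometric closure

Assume now that every identity of degree $N$ vanishes on all ordered geometric means. In Sections 5.1 and 5.2, $\tau$ and $\tau_j$ denote $N$-copy states of the model. By Lemma 3.2 and the identity theorem,
$$\operatorname{Tr}Z\tau_1^{z_1}\cdots\tau_k^{z_k}=0\qquad\Big(Z\in\mathcal N,\ \operatorname{Re}z_j>0,\ \sum_jz_j=1\Big). \tag{10}$$

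### 5.1 Averaging over scales

**Lemma 5.1 (Scale average).** *For $Z\in\mathcal N$ and $f_1,\dots,f_k\in C_c^\infty(0,\infty)$,*
$$\int_{\mathbb R}e^{-x}\operatorname{Tr}\big[Zf_1(e^x\tau_1)\cdots f_k(e^x\tau_k)\big]\,dx=0. \tag{11}$$

*Proof.* Call the integrand $h(x)$. Summing over the eigenvalues of a state gives
$$\int e^{-x}\|f(e^x\tau)\|_1\,dx=\int_0^\infty|f(y)|\,y^{-2}dy<\infty, \tag{12}$$
so $h$ is integrable.

Mellin inversion gives $f_j(y)=\int g_j(t)y^{1/k+it}dt$ for $y\ge0$, with $g_j$ a Schwartz function. Substitution cancels the factor $e^{-x}$ and yields $h(x)=\int e^{ixu}\phi(u)\,du$, where
$$\phi(u)=\int_{t_1+\dots+t_k=u}\ \prod_jg_j(t_j)\ \operatorname{Tr}\big[Z\tau_1^{1/k+it_1}\cdots\tau_k^{1/k+it_k}\big]\,dt_1\cdots dt_{k-1}.$$
By Lemma 3.2, $\phi$ is continuous and integrable. Fourier inversion gives $\int h=2\pi\phi(0)$, which is zero by (10). □

### 5.2 The conditional expectation

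Define
$$\mathcal A=\{b\in B(H_N):b\mathcal V_{\mathbb C}\subset\mathcal V_{\mathbb C},\ \mathcal V_{\mathbb C}b\subset\mathcal V_{\mathbb C}\}.$$
Since $\mathcal V_{\mathbb C}$ is closed and self-adjoint, $\mathcal A$ is a unital von Neumann algebra. Its self-adjoint part lies in $\mathcal U$.

**Lemma 5.2 (Binary tests).** *For each finite real combination $\eta=\sum_jc_j\tau_j$, the operator $\operatorname{sign}\eta$ belongs to $\mathcal A$.*

*Proof.* Fix $Z\in\mathcal N$, a state $\tau$, and $f\in C_c^\infty(0,\infty)$ with $\int f(y)y^{-2}dy=1$. Then $\int e^{-x}f(e^x\tau)dx=\tau$. Let $\mathcal G$ be the space of bounded measurable operator functions $G$ with
$$\int e^{-x}\operatorname{Tr}[ZG(x)f(e^x\tau)]\,dx=0 .$$
By (12) and dominated convergence, $\mathcal G$ is closed under uniformly bounded pointwise strong limits of sequences.

Choose real $f_l\in C_c^\infty(0,\infty)$ with $f_l(y)\to y$ uniformly on bounded intervals, and put $G_l(x)=\sum_jc_jf_l(e^x\tau_j)$. By (11), every polynomial in $G_l$ without constant term lies in $\mathcal G$. Uniform approximation gives $\tanh(rG_l)\in\mathcal G$ for $r>0$.

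Letting $l\to\infty$ gives $\tanh(re^x\eta)\in\mathcal G$. Letting $r\to\infty$ then puts the constant function $\operatorname{sign}\eta$ in $\mathcal G$. Thus $\operatorname{Tr}Z(\operatorname{sign}\eta)\tau=0$ for all $Z$ and $\tau$. Hence $(\operatorname{sign}\eta)\mathcal V_{\mathbb C}\subset\mathcal V_{\mathbb C}$, and taking adjoints gives the other inclusion. □

*Proof of Theorem 2.1.* Assume (c). The self-adjoint unit ball of $\mathcal A$ defines a convex, weak* compact set of functionals on $\mathcal V$. Since $\operatorname{Tr}\eta\operatorname{sign}\eta=\|\eta\|_1$, Lemma 5.2 shows that the support function of this set is the trace norm. By separation, the set is the whole unit ball of $\mathcal V^*$.

Consequently each self-adjoint $X$ has a self-adjoint $E_NX\in\mathcal A$ with
$$X-E_NX\in\mathcal N,\qquad\|E_NX\|\le\|X\|.$$
It is unique because $\mathcal U\cap\mathcal N=0$. Extend $E_N$ complex linearly. It is a unital projection, contractive on self-adjoint operators, and hence positive.

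The kernel $\mathcal N+i\mathcal N$ is an $\mathcal A$-bimodule, so $E_N$ is a bimodule map and thus a conditional expectation. The map from the self-adjoint ball of $\mathcal A$ to the ball of $\mathcal V^*$ is a continuous bijection of compact Hausdorff spaces. Its inverse is therefore weak* continuous, so $E_N$ is normal. This proves (d).

Under (d), the bimodule property and (5) give $E_NX\in\mathcal U$, while $X-E_NX\in\mathcal N$. Lemma 3.1 gives (a) and the optimality of $E_NX$. Clearly (a) implies (b).

Under (b), apply Proposition 4.3 to a high power of any given identity. This gives (c). □

### 5.3 The Lie group

*Proof of Corollary 2.3.* We use the theorem of Gleason and Palais [6]: a path-connected topological group whose compact metrizable subsets have bounded dimension is a connected Lie group in a finer topology with the same continuous paths.

Fix $\nu\in\mathcal M$. Let $K$ be the group generated by the unitaries $\rho^{it}\nu^{-it}$, with the strong topology. It is path connected. It is normalized by $\nu^{is}$, because
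$$\nu^{is}\rho^{it}\nu^{-i(s+t)}=(\nu^{is}\rho^{-is})(\rho^{i(s+t)}\nu^{-i(s+t)}).$$

Two applications of (9) show that left multiplication by a generator or its inverse preserves the hull. Thus $k\mapsto k\nu$ is a continuous injection of $K$ into $\widehat{\mathcal M}$. Compact subsets of $K$, and hence of $K\rtimes\mathbb R$, have bounded dimension.

Apply the cited theorem to $K\rtimes\mathbb R$ and put $\pi(k,t)=k\nu^{it}$. The continuous one-parameter subgroup $t\mapsto(\rho^{it}\nu^{-it},t)$ has image $\rho^{it}$. □

## 6 Classification in finite dimension

### 6.1 A commuting factor

Adopt the hypotheses of Theorem 2.2, with rank $r$. Let $\mathcal Z_s$ be the Zariski closure of the cone over all products $\rho_1^{z_1}\cdots\rho_k^{z_k}$ with complex exponents summing to $s$. Then $\mathcal Z_s\mathcal Z_t\subset\mathcal Z_{s+t}$, so $\mathcal S=\mathcal Z_0$ is a semigroup. It is closed under adjoints.

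Each $\mathcal Z_s$ is irreducible. Indeed, by constant rank, the products of length $k$ form an analytic image of a connected manifold. Their closures are irreducible and increase with $k$, so they stabilize.

By analytic continuation in the exponents, $\mathcal Z_1$ is the closure of the cone over the ordered geometric means. It contains $\widehat{\mathcal M}$, and Theorem 2.1 says
$$\mathrm{LS}_N\text{ for all }N\iff\mathcal Z_1=\widehat{\mathcal M}. \tag{13}$$

**Lemma 6.1 (Factorization).** *There is $\sigma\succ0$ commuting with $\mathcal S$ such that $\mathcal Z_1=\sigma\mathcal S$.*

*Proof.* Fix $\nu\in\mathcal M$, with support projection $p=\nu^0\in\mathcal S$. The corner $p\mathcal Sp$ is closed and irreducible. Its invertible elements form a Zariski-closed submonoid of $GL(pH)$, and hence a group $G$. This group is connected, closed under adjoints and dense in the corner. Its Lie algebra is $\mathfrak h+i\mathfrak h$, where $\mathfrak h$ is the Hermitian part.

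The unitaries $\nu^{it}$ of $pH$ normalize $G$. Write $\log\nu=h_0+h$ on $pH$, with $h\in\mathfrak h$ and $h_0$ trace-orthogonal to $\mathfrak h$. For $y,y'\in\mathfrak h$ we have $i[h_0,y]\in\mathfrak h$ and
$$\operatorname{Tr}\,i[h_0,y]y'=\operatorname{Tr}h_0\,i[y,y']=0 .$$
Thus $\sigma_0=e^{h_0}$ commutes with $p\mathcal Sp$, and $\nu=\sigma_0e^h$.

Extend $\sigma_0$ to $H$ by
$$\sigma y\xi=y\sigma_0\xi\qquad(y\in\mathcal Sp,\ \xi\in pH).$$
The vectors $y\xi$ span $H$. For $\rho_\theta$ near $\nu$, the range of $\rho_\theta^0p$ is the support of $\rho_\theta$, and these supports span $H$ by analyticity.

Every block Gram matrix $(y_i^*y_j)$ has entries in $p\mathcal Sp$, so it commutes with $\sigma_0\oplus\dots\oplus\sigma_0$. This makes $\sigma$ well defined and positive definite. It commutes with $\mathcal S$ by construction.

All elements of $\mathcal Z_s$ have rank at most $r$. Those with $pxp$ invertible on $pH$ are dense and satisfy
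$$x=xp\,(pxp)^{-1}px. \tag{14}$$
For such $x\in\mathcal Z_1$, put $g=pxp\,\nu^{-1}\in G$. Then
$$x=\sigma\,(x\nu^{-1})\,g^{-1}e^h\,(\nu^{-1}x)\in\sigma\mathcal S .$$
For such $x\in\mathcal S$, we have $\sigma x=x\,\nu e^{-h}(pxp)^{-1}x\in\mathcal Z_1$. Taking closures finishes the proof. □

### 6.2 Semigroups and lossless storage

Equation (13) and Lemma 6.1 prove (a)$\Rightarrow$(b) in Theorem 2.2.

Under (b), the $N$th tensor powers of $\sigma^{-1}\widehat{\mathcal M}$ span a $*$-algebra $\mathcal B$ commuting with $\sigma^{\otimes N}$, and $\mathcal V_{\mathbb C}=\sigma^{\otimes N}\mathcal B$. The self-adjoint part of $\mathcal B$ lies in $\mathcal U$ and has dimension $\dim\mathcal V=\operatorname{codim}\mathcal N$. Lemma 3.1 gives (a).

For (c) we show that, whether or not (a) holds,
$$D_N=\dim\operatorname{span}\{x^{\otimes N}:x\in\mathcal Z_1\}. \tag{15}$$
Write the $*$-algebra spanned by the $N$th tensor powers of $\mathcal S$ as $\bigoplus_jB(K_j)\otimes I$. By Lemma 6.1, each $\rho^{\otimes N}$ has the form $\bigoplus_ja_j(\rho)\otimes\sigma_j$ with fixed states $\sigma_j$. Discarding the second factors and preparing them again is lossless. This proves the upper bound.

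Conversely, the fixed space of any channel has the form $0\oplus\bigoplus_jB(K_j')\otimes\sigma_j'$ for states $\sigma_j'$ [2]. Such a space contains the ordered geometric means of its states. Its dimension is at most that of any algebra through which the channel factors. This proves the lower bound.

The right side of (15) is the Hilbert function of the cone $\mathcal Z_1$, which has order $N^{\dim\mathcal Z_1-1}$. Hence $D_N\ge cN^\kappa$. Since $\mathcal Z_1$ is irreducible, $D_N=O(N^\kappa)$ holds exactly when $\mathcal Z_1=\widehat{\mathcal M}$.

### 6.3 Faithful and pure states

Suppose (a) holds and the states are faithful. Then $p=I$ and $\widehat{\mathcal M}=\sigma\overline G$. Each $g=\sigma^{-1}\rho$ is a positive definite element of $G$. A polynomial evaluated at $g^t$ is a sum of real exponentials in $t$, so it vanishes identically if it vanishes at all integers. Hence $g^t\in G$ and $\log g\in\mathfrak h$. The set $e^{\mathfrak h}$ is Zariski dense in $G$ by analytic continuation, which gives (2).

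Conversely, the hull of (2) is $\sigma$ times the Zariski closure of the connected complex Lie group generated by $\mathfrak h$ and the scalars. So (b) holds.

Suppose instead that (a) holds and $r=1$. Identify $\mathcal Sp$ with a closed irreducible cone $\mathcal Y\subset H$. By (14),
$$\widehat{\mathcal M}=\{|y\rangle\langle y'|:y,y'\in\mathcal Y\}. \tag{16}$$
For any closed irreducible cone $\mathcal Y$, the right side is a Zariski-closed semigroup. It is also the hull of the pure states on $\mathcal Y$, because a polynomial in $(y,\overline{y'})$ that vanishes for $y=y'$ vanishes on all pairs. This proves both directions for pure states and completes Theorem 2.2.

## 7 The exact Gaussian risk

### 7.1 Construction and variance

An orthogonal mixing of the copies leaves copy $0$ with mean $\sqrt Nm$ and copies $1,\dots,n$ centered. All have covariance $V$. Use classical variables $x=(x_0,\dots,x_n)$ and put $S=\sum_{r=1}^nx_rx_r^{\mathsf T}$.

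Let $\mathcal P$ be the complex polynomials in $x_0$ and $S$. By the first fundamental theorem of invariant theory, these are the $O(n)$-invariant polynomials. They are spanned by the Taylor coefficients in $(\delta,\Delta)$ of
$$e_{\delta,\Delta}(x)=\exp\Big(\sqrt N\,\delta\cdot x_0+\tfrac12x_0^{\mathsf T}\Delta x_0+\tfrac12\operatorname{Tr}\Delta S\Big).$$

Write $(q,q')=\overline q(\partial)q'|_{x=0}$ for the Bargmann inner product. The Gaussian mean of $q$ is $(\overline q,e_{m,V})$. Hence an element of $\mathcal P$ with identically zero mean vanishes, which proves the uniqueness claim in Theorem 2.4.

For a real tensor $f$ of type $\lambda$, with $k=|\lambda|$, put $q_f=\langle f,S^{\otimes k}\rangle$. If the $x_r$ have covariance $\Delta$, the classical Wishart identity is
$$\mathbb Eq_f=c_\lambda(n)\langle f,\Delta^{\otimes k}\rangle. \tag{17}$$
Indeed, Schur's lemma reduces it to the product of principal minors at $\Delta=I$. Bartlett's decomposition then gives $\prod_a\mathbb E(\chi^2_{n-a+1})^{\lambda_a}=c_\lambda(n)$. Both sides vanish when $\lambda$ has more than $n$ rows.

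The degree-$2k$ part of $\exp(\frac12\operatorname{Tr}\Delta S)$ is $\langle\Delta^{\otimes k},S^{\otimes k}\rangle/(2^kk!)$. Therefore (17) implies, as in [5],
$$(q_f,q_{f'})=2^kk!\,c_\lambda(n)\langle f,f'\rangle, \tag{18}$$
where $q_{f'}$ is extended complex linearly in $f'$.

Fix $(m,V)\in\Theta$, let $\omega$ now denote its $N$-copy state, and center the quadratures at that state. Let ${:}q{:}$ be the Weyl quantization of $\exp(-\frac12\sum_r\partial_r^{\mathsf T}V\partial_r)q$. Its mean at $(m+\delta,V+\Delta)$ is $(\overline q,e_{\delta,\Delta})$, since the Wigner function is Gaussian.

Put $Jq={:}q{:}\,\omega^{1/2}$. Wick's theorem gives the Hilbert–Schmidt inner product
$$\langle Jq,Jq'\rangle=\big(q,\ q'(\Gamma^{\mathsf T}\,\cdot\,)\big), \tag{19}$$
where $\Gamma^{\mathsf T}$ acts on each $x_r$.

Under the row condition, define
$$q=\sum_{j,\lambda}\frac{\langle f_{j,\lambda},x_0^{\otimes j}\otimes S^{\otimes|\lambda|}\rangle}{N^{j/2}c_\lambda(n)},\qquad T_F={:}q{:}\,.$$
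In the mean of $T_F$, averaging $S$ cancels $c_\lambda(n)$ by (17). Averaging $x_0$ inverts the differential operator in (3). Thus $T_F$ is unbiased at every Gaussian state. Its Weyl symbol lies in $\mathcal P$, so by uniqueness $T_F$ does not depend on the base point.

Now apply (18) and (19). The variable $x_0$ contributes $j!$, and the tensor powers of $\Gamma$ preserve the mutually orthogonal types $\lambda$. Subtracting the constant term $F(m,V)^2$ gives (4).

The operator $T_F$ is symmetric on Schwartz space, and $T_F\oplus(-T_F)$ has a self-adjoint extension. Compressing its spectral measure to the first summand gives a POVM. Gaussian states have Schwartz eigenvectors, so this POVM has the mean and variance just computed.

### 7.2 Optimality among unbounded estimators

By (19), $J$ extends isometrically to a Bargmann space, after a linear change of variables. For small $(\delta,\Delta)$ this space contains $e_{\delta,\Delta}((\Gamma^{\mathsf T})^{-1}\cdot)$, which depends analytically on $(\delta,\Delta)$. Let $B_{\delta,\Delta}$ be its image under $J$. Then
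$$\langle Jq,B_{\delta,\Delta}\rangle=(q,e_{\delta,\Delta}). \tag{20}$$

The Hermite expansion of a single quadrature gives $Je^{i\xi\cdot x}=e^{\sum_r\xi_r^{\mathsf T}V\xi_r/2}\,e^{i\xi\cdot R}\,\omega^{1/2}$. Inserting exponentials in (20) and comparing characteristic functions yields
$$B_{\delta,\Delta}\,\omega^{1/2}=\rho_{m+\delta,V+\Delta}^{\otimes N}.$$
The substitution $(\Gamma^{\mathsf T})^{-1}$ preserves $\mathcal P$. The closed span of the operators $B_{\delta,\Delta}$ therefore contains $J\mathcal P$, and in particular $T_F\omega^{1/2}$.

Let $Y$ be integrable and unbiased on $\Theta$, with $\mathbb E_\omega Y^2<\infty$. For a Hilbert–Schmidt operator $B$ define
$$\ell(B)=\int y\operatorname{Tr}[Y(dy)B\omega^{1/2}].$$
For each Borel set $C$,
$$|\operatorname{Tr}Y(C)B\omega^{1/2}|^2\le\operatorname{Tr}[B^*Y(C)B]\operatorname{Tr}[\omega Y(C)].$$
Cauchy–Schwarz then shows that $\ell$ is well defined and $\|\ell\|^2\le\mathbb E_\omega Y^2$. Unbiasedness says
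$$\ell(B_{\delta,\Delta})=F(m+\delta,V+\Delta). \tag{21}$$

Apply the differential operator in (3) to these power series. It preserves degree when $\delta$ has weight one and $\Delta$ has weight two, so each coefficient involves a finite sum. It changes $e_{\delta,\Delta}$ into $\exp(\sqrt N\delta\cdot x_0+\frac12\operatorname{Tr}\Delta S)$. Since $S$ has rank at most $n$, this series has no component with more than $n$ rows. The row condition is therefore necessary.

By (20) and (21), $\ell$ agrees with $\langle T_F\omega^{1/2},\cdot\,\rangle$ on the closed span of the $B_{\delta,\Delta}$. Evaluating at $T_F\omega^{1/2}$ gives
$$\|T_F\omega^{1/2}\|^2\le\|\ell\|^2\le\mathbb E_\omega Y^2,$$
which proves optimality.

It remains to check Theorem 2.1(d). Let $E_N$ average over $O(n)$, which preserves all means. The map $J$ is onto, because the Weyl operators times $\omega^{1/2}$ have dense span. It intertwines the $O(n)$ actions, so $(E_NX)\omega^{1/2}\in\overline{J\mathcal P}$. If $F_X$ is an identity, this vector is orthogonal to every $B_{\delta,\Delta}$, and hence $E_NX=0$.

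For known zero mean, omit $x_0$ and $\delta$ and take $n=N$ throughout. This completes the proof of Theorem 2.4.

## 8 Worked examples and consequences

### 8.1 Thermal light with complex or real coherences

The thermal state with occupation covariance $A$ is proportional to $\bigoplus_l\operatorname{Sym}^lQ$, where $Q=A(I+A)^{-1}$. An ordered geometric mean has the same form, with $Q$ replaced by the strict contraction $Q_1^{s_1}\cdots Q_k^{s_k}$.

An identity of the family $A\succeq aI$ gives a holomorphic function of $Q$ on the ball of strict contractions. It vanishes on an open set of Hermitian matrices, so it vanishes everywhere. Condition (c) of Theorem 2.1 follows. This accounts, for bounded estimators, for the completeness found in [17].

Now suppose $d\ge2$ and $A$ is known to be real. Symmetry of the one-photon block becomes an identity. It fails at $Q_1^{1/2}Q_2^{1/2}$ whenever $Q_1$ and $Q_2$ do not commute. By Proposition 4.3, for every $N$ at least one of $\mathrm{LS}_N$ and $\mathrm{LS}_{2N}$ fails.

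### 8.2 One copy does not decide the question

Consider the qubit states $(I+x\mathsf X+z\mathsf Z)/2$, written with Pauli matrices. They have $\mathrm{LS}_1$, with $\mathcal U$ the real symmetric matrices.

With two copies take the target $x^2+z^2$. By uniqueness, a uniformly optimal observable would be real and invariant under the swap. Unbiasedness then forces the form
$$T_c=\mathsf X\otimes\mathsf X+\mathsf Z\otimes\mathsf Z+c\,\mathsf Y\otimes\mathsf Y,\qquad \mathbb ET_c^2=2+c^2-2c(x^2+z^2).$$
The best coefficient is $c=x^2+z^2$, the unknown target itself. Thus $\mathrm{LS}_2$ fails.

### 8.3 Many-body models

Quadratic fermionic Hamiltonians form a Lie algebra, as do sums of single-site Hamiltonians. By (2), faithful fermionic Gaussian states and faithful product states have $\mathrm{LS}_N$ for every $N$.

The same holds for the pure states of any fixed finite tensor network with free complex entries. Their vectors depend polynomially on the entries, so polarization gives a hull of the form (16).

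In contrast, take all Gibbs states of a $k$-dimensional space of Hamiltonians that generates $\mathfrak{su}(D)$. Each $e^h$ is a polynomial in $h$ of degree below $D$, so the hull has dimension at most $k+D$. Any family (2) containing this model has a hull of dimension $D^2$. Hence $\mathrm{LS}_N$ fails for infinitely many $N$ whenever $k+D<D^2$. This covers the nearest-neighbour Hamiltonians on an open chain of $q\ge3$ qubits, where $k=12q-9$ and $D=2^q$.

### 8.4 Mixedness under unknown squeezing

For one mode let $F=\det V$, which determines the purity and entropy. Put $w=\det V-\frac14$. The expansion (3) has a linear term of type $(1)$ and the term $\det\Delta$ of type $(1,1)$. The coefficient tensor of the latter has squared norm $3/4$, and $\Gamma^{\otimes4}$ multiplies it by $(\det\Gamma)^2=w^2$.

Unbiased estimation with finite variance therefore needs $n\ge2$. This means three copies if the mean is unknown, and two if it is known. Formula (4) gives
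$$\operatorname{Var}(T_F)=\frac{w(4w+1)}{n}+\frac{6w^2}{n(n-1)}. \tag{22}$$
This risk is independent of displacement and squeezing, and it tends to zero as the state becomes pure.

For comparison, let $V$ have eigenvalues $\sqrt F\,e^{\pm2r}$ with $r\ge0$. Heterodyne records have covariance $V+I/2$. Their classical Cramér–Rao bound for $F$ is at least $Fe^{4r}/(2N)$, which is unbounded in the squeezing.

Formula (22) can be checked directly at $n=2$. There $T_F=L^2/2+1/4$, where the angular momentum $L$ is distributed as the difference of two independent geometric counts of variance $w$. Each count has fourth cumulant $w+6w^2$. This gives $\operatorname{Var}(T_F)=w/2+5w^2$, in agreement with (22).
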